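\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\MC}{\mathrm{MC}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\OMV}{OMV}
\DeclareMathOperator{\maxRegret}{maxRegret}

\title{Finite-Range Mechanisms for Locating a Facility in $\R^d$:\\
The Shape of the Uncertainty Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}

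\begin{document}
\maketitle

\begin{abstract}
We consider facility location with regret-minimizing agents who know only a set, of diameter at most $\delta$, that contains their preferred location. On a line, Menon and Larson showed that rounded versions of the classical mechanisms are minimax dominant and lose only $O(\delta)$. In dimension $d\ge2$ an uncertainty set also has a shape, and we ask which shapes can be accommodated. The agents lie in a Euclidean ball, the facility may be placed anywhere, and mechanisms are deterministic with a finite range of the designer's choosing. For families of ellipsoids, of analytic convex bodies, and of arbitrary convex sets closed under rotation, we prove a dichotomy. If the shapes have $d$ orthogonal mirror directions in common, then classical guarantees for the average and the maximum cost survive up to $O(\delta\sqrt d)$. Otherwise, for every $\delta>0$ and $n\ge2$ agents, no anonymous minimax dominant mechanism has smaller worst-case additive error than the one that ignores all reports. For the average cost this remains true without anonymity, up to a factor $1-2d/n$. In this sense a family of ellipsoids can be accommodated exactly when their matrices commute, and a family closed under rotation exactly when it consists of balls.
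\end{abstract}

\section{Introduction}

We consider the problem of placing a public facility in Euclidean space without payments. Each of $n$ agents has a preferred location, and her cost is its distance from the facility. The designer wants the average cost or the maximum cost to be small, and has to elicit the locations from the agents.

Menon and Larson~\cite{ML19} studied this problem on a segment of length $B$ when each agent knows only an interval, of length at most $\delta$, that contains her location. If truthful reporting must be optimal for every point of the interval, they showed that nothing improves on the additive error $B/2$ of a constant mechanism. They therefore turned to \emph{minimax dominance}, under which truthful reporting need only minimize the agent's maximum regret. Here they found that the classical mechanisms, run on a grid, retain their guarantees up to $O(\delta)$.

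Now suppose that the facility serves a whole town. One resident wants it within a short walk of some corner, another somewhere in a rectangular block, and a third somewhere along a stretch of a diagonal avenue. Their uncertainty sets may have equal diameters, but they differ in shape, a distinction that does not exist on a line. Our question is: \emph{for which shapes does a small amount of uncertainty cause only a small loss?}

To make this precise, we place the agents in a ball of diameter $B$ in $\R^d$ and fix a family $\E$ of convex shapes, known to the designer. An agent's uncertainty set is a translated and scaled copy of one of these shapes, of diameter at most $\delta$. We say that $\E$ has a \emph{mirror frame} if, in some orthonormal coordinate system, every shape is unchanged up to translation when any one coordinate is negated. We also define \emph{skew} families, for which this symmetry fails in a way that is visible in a Taylor expansion (Section~\ref{sec:shapes}). Table~\ref{tab} gives our bounds for the two cases.

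\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & Average cost & Maximum cost\\ \hline
mirror frame, upper bound & $0.275B+\bigl(1+\frac{\sqrt d}{4}\bigr)\delta$ & $\frac{\sqrt d}{\sqrt d+1}\cdot\frac B2+\bigl(1+\frac{\sqrt d}{4}\bigr)\delta$\\[-2mm]
(anonymous) & [Thm.~\ref{thm:upper}] & [Thm.~\ref{thm:upper-mc}]\\ \hline
skew, lower bound (anonymous) & $\frac B2$\quad[Thm.~\ref{thm:lower}] & $\frac B2$\quad[Thm.~\ref{thm:lower-mc}]\\ \hline
skew, lower bound (general) & $\bigl(1-\frac{2d}{n}\bigr)\frac B2$\quad[Thm.~\ref{thm:lower}] & ---\\ \hline
\end{tabular}
\caption{Additive error of deterministic minimax dominant mechanisms with finite range, for $d\ge2$, $n\ge 2$ and any $\delta>0$. Always choosing the center of the ball has error $B/2$.}
\label{tab}
\end{table}

The two cases are exhaustive if every shape is an ellipsoid or has an analytic support function, and also if $\E$ is closed under rotation (Proposition~\ref{prop:shapes}). Thus, for the mechanisms in the table, disks and axis-parallel rectangles are harmless in the plane. Two ellipses without common principal axes make the constant mechanism optimal among anonymous mechanisms, however small $\delta$ is. So does the family of all convex sets, and so does a suitable single shape that is arbitrarily close to a disk.

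\subsection{Some Q \& A}

\textbf{Why should the shape matter?} Take the four sites $(\pm1,\pm1)$. Suppose one agent decides the first coordinate and another the second, as can happen under the coordinate-wise median. Let the first agent's set be a short segment from $(-t,-t)$ to $(t,t)$. When she chooses between the upper sites, a mistake costs more at the upper end of her segment than at the lower end, so she picks $(1,1)$. Between the lower sites she picks $(-1,-1)$. The second agent is therefore really choosing between $(1,1)$ and $(-1,-1)$, and if her location is $(-1,0.1)$ she will ask for the lower row. Most of our work is to show that a designer cannot avoid this by choosing other sites or other rules.

\medskip\noindent
\textbf{Why finite range?} For $\delta>0$ the mechanisms of~\cite{ML19} have finite range, and the average cost lower bound for minimax dominance in that paper is stated for this class. We allow any finite set of sites, chosen with knowledge of $n$, $\delta$ and $\E$. The restriction alone does not cause our lower bounds, since with exact reports the coordinate-wise median can be run on an arbitrarily fine grid. We prove no lower bound for infinite ranges.

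\subsection{Related work}

Two lines of research are relevant: mechanisms for agents who do not know their own types, and strategyproof location in several dimensions.

\textbf{Partially informed agents.} Chiesa, Micali and Zhu~\cite{CMZ12} studied auctions in which bidders know only a set of possible valuations. The closest work to ours is~\cite{ML19}, from which we take the model, the solution concept and the error measure. Our mechanisms are coordinate-wise variants of the grid mechanisms given there, and the one for the maximum cost goes back to the phantom-half mechanism of Golomb and Tzamos~\cite{GT17}. We know of no earlier result on minimax dominant facility location in more than one dimension.

\textbf{Location in Euclidean space.} With exact reports, the median rules of Moulin~\cite{Mou80} extend coordinate by coordinate, and they have been characterized in the plane~\cite{KR84,PSS92}. Gravin and Jia~\cite{GJ25} bounded the approximation ratio of the coordinate-wise median by a constant independent of $d$. Jia~\cite{Jia26} showed that this rule is optimal among anonymous deterministic strategyproof mechanisms with at least three agents.

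Our dichotomy is close in spirit to the results of Border and Jordan~\cite{BJ83}. They showed that unanimous strategyproof rules act coordinate-wise for separable preferences and are dictatorial once nonseparable quadratic preferences are admitted (see also Zhou~\cite{Zho91}). Those theorems do not apply here. All of our agents have the same Euclidean cost function, and a regret minimizer has no fixed ranking of the sites, since her regret depends on which sites she can obtain.

Our proofs use option sets~\cite{BP90} and the arrangement of bisectors of the sites~\cite{FFG16}. The structure that we derive resembles voting by committees~\cite{BSZ91,NP07}, combined with local dictators like those of Schummer and Vohra~\cite{SV02}.

\section{Preliminaries}

Throughout, $d\ge2$, $n\ge2$ and $\delta>0$. We write $|\cdot|$ for the Euclidean norm, $X$ for the closed ball of diameter $B$ centered at the origin of $\R^d$, and $X^\circ$ for its interior. The agents $[n]=\{1,\dots,n\}$ have locations in $X$, and the facility may be placed anywhere in $\R^d$.

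A \emph{shape} is a nonempty compact convex subset of $\R^d$. Given a nonempty family $\E$ of shapes, the possible uncertainty sets are
\[
\K=\{K=v+\lambda E \;:\; v\in\R^d,\ \lambda\ge0,\ E\in\E,\ K\subseteq X,\ \operatorname{diam}K\le\delta\}.
\]
Agent $i$ knows only a set $K_i\in\K$ that contains her location. Every single point of $X$ belongs to $\K$, and we call such a report \emph{exact}.

\subsection{Mechanisms, minimax dominance, and error}

A \emph{mechanism} is a function $F\colon\K^n\to\R^d$. It is \emph{anonymous} if permuting the reports does not change the outcome. Given the reports $K_{-i}$ of the others, the \emph{option set} of agent $i$ is $\Op=\{F(K,K_{-i}):K\in\K\}$. If her set is $K$, her maximum regret for the outcome $p$ is
\[
\reg_{K,\Op}(p)=\max_{x\in K}\bigl(|x-p|-\dist(x,\Op)\bigr).
\]

\begin{definition}[minimax dominance]
$F$ is minimax dominant if, for every profile and every agent $i$, the outcome $F(K_i,K_{-i})$ minimizes $\reg_{K_i,\Op}$ over her option set $\Op$.
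\end{definition}

This is the notion of~\cite{ML19}, written in terms of option sets. An exact report $x$ must receive an option nearest to $x$. Restricting attention to direct mechanisms loses nothing: if an indirect mechanism is composed with minimax dominant strategies, exact types still reach their nearest options, so no regret changes.

For $I=(\ell_1,\dots,\ell_n)$, let $\AC(I,p)=\frac1n\sum_i|\ell_i-p|$ and $\MC(I,p)=\max_i|\ell_i-p|$. For $S\in\{\AC,\MC\}$ and $\mathcal I=K_1\times\dots\times K_n$, put $\OPT_S(I)=\min_pS(I,p)$ and
\[
\maxRegret_S(p,\mathcal I)=\max_{I\in\mathcal I}\bigl(S(I,p)-\OPT_S(I)\bigr),\qquad
\OMV_S(\mathcal I)=\min_p\maxRegret_S(p,\mathcal I).
\]
The \emph{error} of $F$ is
\[
\err_S(F)=\sup_{K_1,\dots,K_n}\Bigl(\maxRegret_S\bigl(F(K_1,\dots,K_n),\mathcal I\bigr)-\OMV_S(\mathcal I)\Bigr).
\]
In the language of~\cite{ML19}, a minimax dominant $F$ implements $\alpha$-$\OMV_S$ when $\err_S(F)\le\alpha$. The value $\OMV_S$ is nonnegative, and it is zero on exact profiles. The constant mechanism $F\equiv0$ has error $B/2$ for both objectives.

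\subsection{Symmetric and skew shapes}\label{sec:shapes}

A unit vector $e$ is a \emph{mirror direction} of a shape $E$ if $E$ is invariant under reflection in some hyperplane orthogonal to $e$.

\begin{definition}[mirror frame]
A mirror frame of $\E$ is an orthonormal basis of $\R^d$ in which every vector is a mirror direction of every shape in $\E$.
\end{definition}

Let $h_E(\theta)=\max_{x\in E}\theta\cdot x$ be the support function of $E$. For $\xi\in e^\perp$ define
\[
\Delta_{E,e}(\xi)=h_E(e+\xi)-h_E(-e+\xi)-\bigl(h_E(e)-h_E(-e)\bigr).
\]
This function is unchanged when $E$ is translated. Translating so that $h_E(e)=h_E(-e)$ shows that $e$ is a mirror direction if and only if $\Delta_{E,e}\equiv0$.

\begin{definition}[skew]
A shape $E$ is skew at $e$ if $\Delta_{E,e}(\xi)=P(\xi)+o(|\xi|^k)$ as $\xi\to0$, for some nonzero homogeneous polynomial $P$ on $e^\perp$ of degree $k\ge1$. The family $\E$ is skew if every orthonormal basis contains a vector at which some shape in $\E$ is skew.
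\end{definition}

Skewness does not depend on the sign of $e$, and a skew family has no mirror frame. The next proposition, proved in Appendix~\ref{app}, gives the converse for the families of interest. An \emph{ellipsoid} is a set $\{c+M^{1/2}y:|y|\le1\}$ with $M$ positive semidefinite, so segments are included. A shape is \emph{analytic} if its support function is real-analytic on $\R^d\setminus\{0\}$.

\begin{proposition}\label{prop:shapes}
Suppose that every shape in $\E$ is an ellipsoid or analytic, or that $\E$ is closed under rotation. Then $\E$ either has a mirror frame or is skew. A family of ellipsoids has a mirror frame if and only if their matrices commute. A family closed under rotation has one if and only if all its shapes are balls (possibly of radius zero).
\end{proposition}

For example, let $0<\epsilon<1/8$ and take the planar shape with support function $1+\epsilon\cos3\varphi$ on the unit circle. It is analytic and has no center of symmetry, so it has no two perpendicular mirrors. It therefore forms a skew family by itself.

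\section{Implementing the average cost objective}

We first give a mechanism for families with a mirror frame. We then describe how an arbitrary finite-range mechanism treats exact reports, and use this to prove the lower bound for skew families.

\subsection{Families with a mirror frame}\label{sec:upper}

Use the mirror frame as the coordinate system. The $d$ mirrors of a set $K\in\K$ meet in a point, its \emph{center}. The set is centrally symmetric about this point, so it contains the center and lies within distance $\delta/2$ of it. Put $s=\delta/2$, and let $r(t)$ be the point of $s\mathbb Z$ nearest to $t$, with ties broken downward. We apply $r$ to vectors coordinate-wise. The median of $n$ numbers is the $(\lfloor n/2\rfloor+1)$-th smallest.

\medskip\noindent
\textbf{The grid-median mechanism.} Compute the centers $c_1,\dots,c_n$ of the reported sets, and return the coordinate-wise median of $r(c_1),\dots,r(c_n)$.
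\medskip

Call a mechanism \emph{clamping} if it has the following property. Whenever the reports of the agents other than $i$ are fixed, there are closed intervals $Z_1,\dots,Z_d$, with endpoints in $s\mathbb Z\cup\{\pm\infty\}$, such that coordinate $m$ of the outcome is the point of $Z_m$ nearest to coordinate $m$ of $r(c_i)$. The grid-median mechanism is clamping, with $Z_m$ bounded by consecutive order statistics of the other agents.

\begin{lemma}\label{lem:clamp}
If $\E$ has a mirror frame, then every clamping mechanism is minimax dominant.
\end{lemma}

\begin{proof}
Fix the other reports and let $\Pi=\prod_m(Z_m\cap s\mathbb Z)$. Every report of agent $i$ yields a point of $\Pi$ nearest to its center. Hence $\Op\subseteq\Pi$, and $\dist(x,\Op)=\dist(x,\Pi)$ for all $x\in X$. Let $K$ be her set, $c$ its center, and $p$ the truthful outcome. It suffices to show that $p$ minimizes $\reg_{K,\Pi}$ over $\Pi$.

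Take $q\in\Pi$ with $q_m\ne p_m$, and let $q'$ be $q$ with coordinate $m$ replaced by $p_m$. We show that $\reg_{K,\Pi}(q')\le\reg_{K,\Pi}(q)$, and the lemma follows by doing this for each coordinate. By symmetry assume $q_m>p_m$. Then $p_m+s\in Z_m$, so $c_m\le t:=p_m+s/2$. Consider any $x\in K$.

\textbf{Case 1: $x_m\le t$.} Then $|x-q'|\le|x-q|$.

\textbf{Case 2: $x_m>t$.} Let $x'$ be $x$ with coordinate $m$ replaced by $2t-x_m$. This number lies between $2c_m-x_m$ and $x_m$, so $x'\in K$ by symmetry and convexity. Also $x_m\le c_m+s\le t+s$. Thus $p_m+s$ is a grid point nearest to $x_m$, and $p_m$ is a grid point nearest to $x'_m$, at the same distance. Both belong to $Z_m$, so $\dist(x',\Pi)=\dist(x,\Pi)$. Finally, $|x_m-p_m|=|x'_m-(p_m+s)|\le|x'_m-q_m|$, which gives $|x-q'|\le|x'-q|$.

In both cases the regret of $q'$ at $x$ is at most the regret of $q$ at some point of $K$.
\end{proof}

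For the error bound we use the following result of Gravin and Jia~\cite[Theorem~1]{GJ25}. For any finite list of points in Euclidean $\R^d$, the sum of their distances to the coordinate-wise median is at most $\sqrt{6\sqrt3-8}<1.55$ times the minimum possible sum.

\begin{theorem}\label{thm:upper}
If $\E$ has a mirror frame, then the grid-median mechanism $F$ is anonymous and minimax dominant, has finite range, and satisfies
\[
\err_\AC(F)\le0.275B+\Bigl(1+\frac{\sqrt d}4\Bigr)\delta .
\]
Moreover, its outcome $p$ satisfies $\AC(I,p)\le1.55\OPT_\AC(I)+(1.275+\sqrt d/4)\delta$ for every $I\in\mathcal I$.
\end{theorem}

\begin{proof}
Anonymity is clear, the range is finite because $X$ is bounded, and Lemma~\ref{lem:clamp} gives minimax dominance. Let $I_c$ be the profile of centers and $\mu$ its coordinate-wise median. Since $r$ is monotone, $p=r(\mu)$, and so $|p-\mu|\le\delta\sqrt d/4$. Each true location is within $\delta/2$ of its center. Hence, for $I\in\mathcal I$ and either objective $S$,
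\begin{equation}\label{eq:perturb}
S(I,p)\le S(I_c,\mu)+\frac\delta2+\frac{\delta\sqrt d}4,\qquad \OPT_S(I_c)\le\OPT_S(I)+\frac\delta2 .
\end{equation}
Both bounds follow from~\eqref{eq:perturb}, $\AC(I_c,\mu)\le1.55\OPT_\AC(I_c)$, and $\OPT_\AC(I_c)\le B/2$.
\end{proof}

\subsection{Properties of mechanisms with finite range}

In this subsection and the next, $F$ is any minimax dominant mechanism with a finite range $A\subset\R^d$. We assume neither anonymity nor any performance guarantee.

Let $\Hy$ be the set of hyperplanes that meet $X^\circ$ and are perpendicular bisectors of two points of $A$. For $H\in\Hy$, name the two open sides $H^-$ and $H^+$, let $\nu_H$ be the unit normal pointing into $H^+$, and let $\sigma_H$ be the reflection in $H$. A \emph{chamber} is a component of $X^\circ\setminus\bigcup\Hy$. A \emph{door} of $H$ is a point $z\in H\cap X^\circ$ that lies on no other member of $\Hy$. It touches two chambers, $z^-\subseteq H^-$ and $z^+\subseteq H^+$. By following a generic segment, one can pass from any chamber to any other through doors, crossing only hyperplanes that separate the two.

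\begin{lemma}\label{lem:one}
Fix arbitrary reports in $\K$ for all agents except $i$. The outcome, as a function of the exact report of $i$, is constant on each chamber. Suppose that the outcomes $p^-$ and $p^+$ on the two sides of a door $z$ of $H$ differ. Then $p^-\in H^-$, $p^+=\sigma_Hp^-$, and these are the only two options nearest to $z$.
\end{lemma}

\begin{proof}
Within a chamber the distances to the points of $A$ are distinct and their order is constant, so the nearest option is constant. By continuity, $p^-$ and $p^+$ are both nearest to $z$. The bisector of any two options nearest to $z$ passes through $z$, so it is $H$. Finally, points of $z^-$ are closer to $p^-$ than to $p^+$, so $p^-\in H^-$.
\end{proof}

We may therefore evaluate $F$ on profiles of chambers. When the others report chambers $C_{-i}$, the \emph{jump} of agent $i$ at a door $z$ of $H$ is $F(z^+,C_{-i})-F(z^-,C_{-i})$. It is a nonnegative multiple of $\nu_H$, and we call $i$ \emph{pivotal} if it is nonzero.

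A \emph{square} consists of the four profiles in which an agent $i$ is on either side of a door of $H$, another agent $j$ is on either side of a door of some $H'\ne H$, and all remaining agents are in fixed chambers.

\begin{lemma}\label{lem:two}
In a square, the jump of each of the two agents does not depend on the side chosen by the other. If both are pivotal, then $H\perp H'$. Consequently, the jump of an agent at a given door of $H$ depends on the other agents' chambers only through their sides of $H$.
\end{lemma}

\begin{proof}
Write $p_{00},p_{10},p_{01},p_{11}$ for the outcomes, where the first index is the side of $i$ and the second is the side of $j$. We must show that both sides of the identity
\[
(p_{11}-p_{01})-(p_{10}-p_{00})=(p_{11}-p_{10})-(p_{01}-p_{00})
\]
vanish. The left side is parallel to $\nu_H$ and the right side to $\nu_{H'}$. This settles the case in which $H$ and $H'$ are not parallel.

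Otherwise we may assume $H=\{x_1=a\}$ and $H'=\{x_1=b\}$ with $a<b$, and that both agents cross in the direction of increasing $x_1$. Let $t$ be the first coordinate of $p_{00}$, and let the agents cross one after the other. If $j$ crosses first and is pivotal, the outcome lands beyond $b$, so $i$ is not pivotal afterwards. In either order, then, the first coordinate of $p_{11}$ is
\[
\begin{array}{ll}
t & \text{if nobody is pivotal},\\
2a-t & \text{if only $i$ is pivotal, which requires } t<a,\\
2b-t & \text{if only $j$ is pivotal, which requires } t<b,\\
t+2(b-a) & \text{if $i$ and then $j$ are pivotal, which requires } t<a<2a-t<b.
\end{array}
\]
Under the stated requirements no two of these values coincide. So the same line applies to both orders. It is one of the first three, and each agent has the same jump in both orders.

Suppose both agents are pivotal. The points $p_{00}$ and $p_{01}$ are displaced by the same vector under $\sigma_H$, so they have the same signed distance from $H$. Their difference, a nonzero multiple of $\nu_{H'}$, is thus orthogonal to $\nu_H$. The last assertion holds because two chambers on the same side of $H$ are connected through doors of other hyperplanes.
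\end{proof}

Let $N_H$ be the set of agents who are pivotal at some door of $H$ for some choice of the others' chambers. We call $H$ \emph{shared} if $|N_H|\ge2$, and we say that $i$ \emph{owns} $H$ if $N_H=\{i\}$. The next lemma says that an owner acts without the others, whereas a shared hyperplane is subject to a single vote along its entire extent.

\begin{lemma}\label{lem:control}
If $i$ owns $H$, then $H$ has a door at which $i$ is pivotal whatever chambers the others report. If $H$ is shared and $i\in N_H$, then there is an assignment of the other agents to sides of $H$ under which $i$ is pivotal at every door of $H$.
\end{lemma}

\begin{proof}
Choose a door $z_l$ of $H$ for each agent $l$. For $T\subseteq[n]$, let $f(T)$ be the outcome when $l$ reports $z_l^+$ if $l\in T$ and $z_l^-$ otherwise. Adding an agent to $T$ either preserves the outcome or reflects it from $H^-$ to $H^+$. Hence, if $f$ is not constant,
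\[
f(T)=f(\emptyset)+\kappa\,W(T)\,\nu_H,
\]
where $\kappa>0$ and $W$ is a monotone $\{0,1\}$-valued function with $W(\emptyset)=0$ and $W([n])=1$. By Lemma~\ref{lem:two}, the increments of $f$ in the variable $l$ are exactly the possible jumps of agent $l$ at $z_l$, and they do not depend on the other agents' doors.

If $i$ owns $H$, choose $z_i$ to be a door at which she is sometimes pivotal. Then $f$ depends on the variable $i$ and on no other, so she is always pivotal at $z_i$.

If $H$ is shared, choose the doors so that $f$ depends on at least two variables. Replace one door $z_l$ by any other door of $H$, obtaining $f'$. The functions $f$ and $f'$ have the same increments in all variables other than $l$, and one of these increments is nonzero. So $f'$ also has the displayed form, with the same $\kappa$ and some $W'$. Moreover, $W'-W$ is constant on $\{T:l\notin T\}$ and on $\{T:l\in T\}$. It vanishes at $\emptyset$ and at $[n]$, so $W'=W$. Changing the doors one at a time shows that $W$ is the same for all choices of doors. Every $i\in N_H$ therefore has a set $T\not\ni i$ with $W(T\cup\{i\})\ne W(T)$, and this is the required assignment.
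\end{proof}

\begin{lemma}\label{lem:structure}
At most $d$ agents own a hyperplane, and none does if $F$ is anonymous. If two distinct shared hyperplanes meet in $X^\circ$, then they are the hyperplanes of a square in which both agents are pivotal. In particular, they are orthogonal.
\end{lemma}

\begin{proof}
If different agents own $H$ and $H'$, place them at the doors given by Lemma~\ref{lem:control}. Both are pivotal, so $H\perp H'$ by Lemma~\ref{lem:two}. Thus there are at most $d$ owners. If $F$ is anonymous, each $N_H$ is $\emptyset$ or $[n]$.

Now let shared hyperplanes $H\neq H'$ meet in $X^\circ$, and pick distinct agents $i\in N_H$ and $j\in N_{H'}$. Lemma~\ref{lem:control} prescribes a side of $H$ for everyone except $i$, and a side of $H'$ for everyone except $j$. Put $i$ at a door of $H$ on her prescribed side of $H'$, and $j$ at a door of $H'$ on her prescribed side of $H$. Put each other agent in a chamber on her two prescribed sides. All these choices are available near a point of $H\cap H'\cap X^\circ$, and they make both $i$ and $j$ pivotal.
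\end{proof}

\subsection{Skew families}

So far we have used only the incentives of exact agents. We now bring in a single uncertain agent. Say that $K$ \emph{prefers} $p$ to $p'$ if $\reg_{K,\{p,p'\}}(p)<\reg_{K,\{p,p'\}}(p')$. The key lemma shows that the reversal described in the introduction occurs for every skew shape, at arbitrarily small scales.

\begin{lemma}\label{lem:reversal}
Let $H$ be a hyperplane with unit normal $e$ and reflection $\sigma$. Let $p\ne q$ lie on the same side of $H$ at the same distance $u>0$ from it, and let $V$ be an open set that meets $H$. If $E$ is skew at $e$, then there are sets $K=v+\lambda E\subseteq V$, with $\lambda>0$ arbitrarily small, such that $K$ prefers either $p$ to $\sigma p$ and $\sigma q$ to $q$, or $\sigma p$ to $p$ and $q$ to $\sigma q$.
\end{lemma}

\begin{proof}
For this proof put the origin on $H$, and orient $e$ so that $p=\bar p+ue$ and $q=\bar q+ue$ with $\bar p,\bar q\in H$. Let $P$ and $k$ be as in the definition of skewness. Translate $E$ so that $h_E(e)=h_E(-e)=w$. We have $w>0$, since otherwise $E\subseteq H$ and $\Delta_{E,e}\equiv0$. Define a function on $H$ by
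\[
\Psi(y)=P\Bigl(\frac{y}{u^2+|y|^2}\Bigr).
\]
Fix $z\in V\cap H$ and $\tau\in\R$, and consider
\[
K=z+\tau\lambda^{k+1}e+\lambda E\qquad\text{as }\lambda\downarrow0 .
\]
We claim that, for small $\lambda$, the set $K$ prefers $p$ to $\sigma p$ if
\begin{equation}\label{eq:sign}
2\tau+w^k\,\Psi(\bar p-z)
\end{equation}
is positive, and prefers $\sigma p$ to $p$ if it is negative.

To prove this, write
\[
\gamma(x)=|x-\sigma p|-|x-p|=(x\cdot e)\,G(x),\qquad G(x)=\frac{4u}{|x-p|+|x-\sigma p|}.
\]
For small $\lambda$ the set $K$ meets both sides of $H$. Since $\gamma(\sigma x)=-\gamma(x)$, the maximum regrets of $\sigma p$ and of $p$ within this pair are $\max_K\gamma$ and $\max_{\sigma K}\gamma$, respectively.

Let $L$ be one of $K$ and $\sigma K$, let $L'$ be the other, and let $x^*$ maximize $\gamma$ on $L$. On $L$ we have $\gamma(x)=G(z)(x\cdot e)+O(\lambda^2)$, so $x^*\cdot e=\lambda w+O(\lambda^2)$. Direct differentiation gives
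\[
\frac{\nabla G(z)}{G(z)}=\frac{\bar p-z}{u^2+|\bar p-z|^2}.
\]
Therefore $\nabla\gamma(x^*)=G(x^*)e+(x^*\cdot e)\nabla G(x^*)$ is a positive multiple of a vector $\theta=e+\xi$, where $\xi\in e^\perp$ and
\begin{equation}\label{eq:xi}
\xi=\lambda w\,\frac{\bar p-z}{u^2+|\bar p-z|^2}+O(\lambda^2).
\end{equation}
Since $x^*$ maximizes $\gamma$ on the convex set $L$, we have $h_L(\theta)=\theta\cdot x^*$.

Put $\gamma(x^*)=2a$, so that $0<a<u$ for small $\lambda$. Writing $\bar x$ for the projection of $x$ onto $H$, the superlevel set
\[
\{x:\gamma(x)\ge2a\}=\Bigl\{x: x\cdot e\ge a\sqrt{1+|\bar x-\bar p|^2/(u^2-a^2)}\Bigr\}
\]
is the convex region bounded by one sheet of a hyperboloid. It therefore lies in the half-space $\{x:\theta\cdot x\ge\theta\cdot x^*\}$. If $h_{L'}(\theta)<h_L(\theta)$, then $L'$ misses this half-space, and so $\max_{L'}\gamma<\max_L\gamma$. By~\eqref{eq:xi}, for either choice of $L$,
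\[
h_K(\theta)-h_{\sigma K}(\theta)=2\tau\lambda^{k+1}+\lambda\Delta_{E,e}(\xi)
=\lambda^{k+1}\bigl(2\tau+w^k\Psi(\bar p-z)+o(1)\bigr).
\]
Taking $L=K$ when~\eqref{eq:sign} is positive, and $L=\sigma K$ when it is negative, proves the claim. The same claim holds with $q$ in place of $p$.

It remains to choose $z$ and $\tau$. The function $\Psi$ is real-analytic, is not identically zero, and tends to zero at infinity. If $\Psi(\bar p-z)=\Psi(\bar q-z)$ for all $z\in V\cap H$, then by analyticity this holds on all of $H$. Then $\Psi$ has the nonzero period $\bar q-\bar p$, which is impossible. So the two values differ for some $z\in V\cap H$. Choose $\tau$ so that~\eqref{eq:sign} has opposite signs for $p$ and for $q$.
\end{proof}

\begin{lemma}\label{lem:noskew}
If a shared hyperplane $H$ meets another shared hyperplane $H'$ in $X^\circ$, then no shape in $\E$ is skew at $\nu_H$.
\end{lemma}

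\begin{proof}
Take the square from Lemma~\ref{lem:structure}, with $i$ at a door $z$ of $H$ and $j$ at a door of $H'$. Fix exact reports $y^-$ and $y^+$ in the two chambers of $j$, and exact reports for the remaining agents in their chambers. Write $\sigma=\sigma_H$. By Lemma~\ref{lem:one}, the options of $i$ nearest to $z$ form a pair $\{p,\sigma p\}$ when $j$ reports $y^-$, and a pair $\{q,\sigma q\}$ when $j$ reports $y^+$. We name them so that $p,q\in H^+$. Since $j$ is pivotal, $q=\sigma_{H'}p\ne p$. Since $H\perp H'$, the points $p$ and $q$ are equally far from $H$.

Both option sets of $i$ are finite. So there are $\eta>0$ and an open ball $V\subseteq X^\circ$ around $z$ with the following property, for each of the two option sets. At every point of $V$, the distances to the two members of the pair differ by less than $\eta$, and every other option is farther than both by at least $\eta$. An agent with a set $K\subseteq V$ thus has regret at least $\eta$ for any other option. For a member of the pair, her regret is less than $\eta$ and is the same as if the pair were the whole option set. If she prefers one member of the pair, $F$ must select it.

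Suppose that some $E\in\E$ is skew at $\nu_H$, and let $i$ report a set $K\subseteq V$ from Lemma~\ref{lem:reversal} of diameter at most $\delta$. When $j$ moves from $y^-$ to $y^+$, the outcome moves from $p$ to $\sigma q$, or from $\sigma p$ to $q$. In either case the two outcomes are opposite corners of a rectangle. They are distinct and are not mirror images in $H'$, which contradicts Lemma~\ref{lem:one} for agent $j$.
\end{proof}

For a skew family, then, $d$ shared hyperplanes cannot form a corner inside $X$. This lets almost all agents travel from the center to the boundary without affecting the outcome.

\begin{lemma}\label{lem:escape}
Suppose that $\E$ is skew, and let $D$ be the set of agents who own a hyperplane. For every $\epsilon>0$ there is an exact profile in which all agents outside $D$ report the same point $x$, and whose outcome $a$ satisfies $|x-a|\ge B/2-\epsilon$.
\end{lemma}

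\begin{proof}
Take a point $x_0$ in a chamber whose closure contains the origin, and let $a=F(x_0,\dots,x_0)$. For each shared hyperplane take the closed side that contains $x_0$, and let $Q$ be the intersection of $X$ with these half-spaces. The set $Q$ is compact and convex, has nonempty interior, and contains the origin.

Suppose that $Q$ has an extreme point $v\in X^\circ$. The normals of the shared hyperplanes through $v$ span $\R^d$, since otherwise $Q$ would contain a short segment centered at $v$. Choose $d$ of these hyperplanes with independent normals. They are pairwise orthogonal by Lemma~\ref{lem:structure}. As $d\ge2$, Lemma~\ref{lem:noskew} applies to each of them, so their normals form an orthonormal basis at which no shape is skew. This contradicts the hypothesis. Hence every extreme point of $Q$ has norm $B/2$.

The linear function $y\mapsto y\cdot a$ attains its minimum over $Q$ at an extreme point $v$. Since $0\in Q$ we have $v\cdot a\le0$, and so $|v-a|\ge|v|=B/2$. Choose a point $x\in Q$ that lies in a chamber and is within $\epsilon$ of $v$. No shared hyperplane separates $x$ from $x_0$, and an agent outside $D$ is pivotal only at shared hyperplanes. Moving these agents from $x_0$ to $x$, one at a time, therefore leaves the outcome at $a$.
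\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $n\ge2$ and $\delta>0$, and let $\E$ be skew. Every deterministic minimax dominant mechanism $F$ with finite range satisfies
\[
\err_\AC(F)\ge\Bigl(1-\frac{2d}n\Bigr)\frac B2 .
\]
If $F$ is also anonymous, then $\err_\AC(F)\ge B/2$.
\end{theorem}

\begin{proof}
Let $I$ be the profile from Lemma~\ref{lem:escape}. It is exact, so its optimal minimax value is zero. Moving the facility from $a$ to $x$ saves $|x-a|$ for each agent outside $D$, and costs at most $|x-a|$ for each agent in $D$. Thus
\[
\err_\AC(F)\ge\AC(I,a)-\AC(I,x)\ge\Bigl(1-\frac{2|D|}n\Bigr)|x-a| .
\]
By Lemma~\ref{lem:structure}, $|D|\le d$, and $D=\emptyset$ if $F$ is anonymous. Letting $\epsilon\to0$ gives both bounds, the first being trivial when $n\le2d$.
\end{proof}

\noindent\textbf{Remark:} The same profile has optimal average cost at most $dB/n$, while the mechanism's average cost is at least $(1-d/n)(B/2-\epsilon)$. So under the hypotheses of the theorem, even a guarantee of the form $\AC\le\rho\cdot\OPT_\AC+B/4$ requires $\rho\ge\frac n{4d}-\frac12$. With a mirror frame, Theorem~\ref{thm:upper} achieves $\rho=1.55$ with an additive term that vanishes with $\delta$.

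\section{Implementing the maximum cost objective}

For anonymous mechanisms, the maximum cost gives the same division between families.

\subsection{Families with a mirror frame}

We keep the notation of Section~\ref{sec:upper} and change only the aggregation step.

\medskip\noindent
\textbf{The grid-phantom mechanism.} In each coordinate, return the median of three numbers: zero, the smallest value of that coordinate among $r(c_1),\dots,r(c_n)$, and the largest.

\begin{theorem}\label{thm:upper-mc}
If $\E$ has a mirror frame, then the grid-phantom mechanism $F$ is anonymous and minimax dominant, has finite range, and satisfies
\[
\err_\MC(F)\le\frac{\sqrt d}{\sqrt d+1}\cdot\frac B2+\Bigl(1+\frac{\sqrt d}4\Bigr)\delta .
\]
\end{theorem}

\begin{proof}
Anonymity and finiteness of the range are immediate. If the other agents' rounded values in coordinate $m$ have minimum $a$ and maximum $b$, then the mechanism is clamping with $Z_m=[\min(b,0),\max(a,0)]$. So it is minimax dominant by Lemma~\ref{lem:clamp}.

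Let $\mu$ be the result of applying the same rule to the unrounded centers. The outcome is $r(\mu)$, so~\eqref{eq:perturb} holds. A positive coordinate of $\mu$ is the minimum of that coordinate over the centers, and a negative one is the maximum. Hence $\mu\cdot(c_i-\mu)\ge0$, and $|c_i-\mu|\le|c_i|\le B/2$ for every $i$.

Let $o$ be an optimal location for $I_c$, with maximum cost $R$. Each coordinate of $\mu$ lies between the smallest and largest such coordinate of the centers, so it is within $R$ of that coordinate of $o$. Hence $\MC(I_c,\mu)\le(1+\sqrt d)R$, and
\[
\MC(I_c,\mu)-R\le\frac{\sqrt d}{\sqrt d+1}\,\MC(I_c,\mu)\le\frac{\sqrt d}{\sqrt d+1}\cdot\frac B2 .
\]
Together with~\eqref{eq:perturb}, this gives the bound.
\end{proof}

\subsection{Skew families}

\begin{theorem}\label{thm:lower-mc}
Let $d\ge2$, $n\ge2$ and $\delta>0$, and let $\E$ be skew. Every deterministic, anonymous, minimax dominant mechanism $F$ with finite range satisfies $\err_\MC(F)\ge B/2$.
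\end{theorem}

\begin{proof}
Here $D=\emptyset$, so in the profile of Lemma~\ref{lem:escape} all agents report the same point. The optimal cost is zero and the mechanism's cost is at least $B/2-\epsilon$.
\end{proof}

\section{Conclusions}

We have seen that, in two or more dimensions, the usefulness of minimax dominance depends on the shape of the agents' uncertainty. Take any family covered by Proposition~\ref{prop:shapes}, either objective, and any $\delta>0$ that is sufficiently small compared with $B/\sqrt d$. Then some deterministic, anonymous, minimax dominant mechanism with finite range beats the constant mechanism if and only if the family has a mirror frame. When it has none, the failure already occurs on profiles in which all agents know their location exactly and agree on it.

Three questions remain. First, we do not know whether the lower bounds extend to infinite ranges. Second, some families of nonanalytic shapes neither have a mirror frame nor are skew, and our theorems do not decide these. Third, lotteries over minimax dominant mechanisms behave differently. For any shapes, letting a uniformly random agent choose the location gives expected average cost at most $2\OPT_\AC+\delta$, by the triangle inequality. It would be interesting to know whether, for skew families and large $n$, randomization can improve on this factor of $2$.

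\appendix
\section{Additional claims}\label{app}

\begin{claim}\label{clm:analytic}
If $E$ is analytic or an ellipsoid, then every unit vector $e$ is either a mirror direction of $E$ or a direction at which $E$ is skew. The mirror directions of an ellipsoid with matrix $M$ are the unit eigenvectors of $M$.
\end{claim}

\begin{proof}
If $E$ is analytic, then $\Delta_{E,e}$ is real-analytic on $e^\perp$ and vanishes at $0$. Either it vanishes identically, or the lowest-order term of its Taylor series at $0$ is the required polynomial $P$.

An ellipsoid centered at the origin has $h_E(\theta)=\sqrt{\theta^{\top}M\theta}$. If $e$ is an eigenvector of $M$, then $e^{\top}M\xi=0$ on $e^\perp$, and $\Delta_{E,e}\equiv0$. Otherwise $Me\ne0$, so $e^{\top}Me>0$, and
\[
\Delta_{E,e}(\xi)=\frac{2\,e^{\top}M\xi}{\sqrt{e^{\top}Me}}+O(|\xi|^2).
\]
The linear term is nonzero on $e^\perp$, so $E$ is skew at $e$.
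\end{proof}

\begin{claim}\label{clm:ball}
A shape that is not skew at any unit vector is a ball, possibly of radius zero.
\end{claim}

\begin{proof}
Let $E$ be the shape, write $h=h_E$, and let $b(\theta)=h(\theta)+h(-\theta)$ be its width function. For almost every unit vector $e$, the convex homogeneous function $h$ is differentiable at both $e$ and $-e$. For such $e$,
\[
\Delta_{E,e}(\xi)=\bigl(\nabla h(e)-\nabla h(-e)\bigr)\cdot\xi+o(|\xi|)=\nabla b(e)\cdot\xi+o(|\xi|).
\]
Since $E$ is not skew at $e$, the linear term vanishes on $e^\perp$. The Lipschitz function $b$ therefore has zero tangential gradient almost everywhere on the unit sphere. The sphere is connected, so $b(\theta)=\omega|\theta|$ for a constant $\omega\ge0$.

Now $h$ is convex. Away from the origin it is also a smooth function minus a convex one, since $h(\theta)=\omega|\theta|-h(-\theta)$. A function that is both convex and locally semiconcave has a locally Lipschitz gradient. So $g(\theta)=h(\theta)-\frac\omega2|\theta|$ has a locally Lipschitz gradient on $\R^d\setminus\{0\}$. It is also odd and positively homogeneous of degree one. By Rademacher's theorem and homogeneity, $g$ is twice differentiable at almost every unit vector $e$, and there
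\[
\Delta_{E,e}(\xi)=g(e+\xi)+g(e-\xi)-2g(e)=\xi^{\top}\nabla^2g(e)\,\xi+o(|\xi|^2).
\]
Since $E$ is not skew at $e$, this quadratic form vanishes on $e^\perp$. Homogeneity gives $\nabla^2g(e)\,e=0$, so the symmetric matrix $\nabla^2g(e)$ is zero. Thus the locally Lipschitz map $\nabla g$ has zero derivative almost everywhere on the connected set $\R^d\setminus\{0\}$, and it equals a constant vector $c$. We conclude that $h(\theta)=c\cdot\theta+\frac\omega2|\theta|$, which is the support function of a ball.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shapes}]
Suppose that every shape is an ellipsoid or analytic. If $\E$ is not skew, there is an orthonormal basis at which no shape is skew, and by Claim~\ref{clm:analytic} it is a mirror frame. For ellipsoids, a mirror frame is a common orthonormal eigenbasis of their matrices. Such a basis exists exactly when these symmetric matrices commute.

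Suppose that $\E$ is closed under rotation. If all its shapes are balls, every orthonormal basis is a mirror frame. Otherwise, by Claim~\ref{clm:ball}, some shape is skew at some unit vector. Rotating this shape shows that at every unit vector some shape of $\E$ is skew. So $\E$ is skew and has no mirror frame.
\end{proof}

\end{document}
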